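\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{xcolor}
\usepackage{framed}
\usepackage[ruled,linesnumbered,vlined]{algorithm2e}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\definecolor{shadecolor}{gray}{0.9}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\bX}{\mathbf{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}[1]{\mathbf{1}[#1]}

\begin{document}
\title{Weighted EFX and fPO Allocations for Two-Tier Chores}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the fair and efficient division of indivisible chores with additive costs.
For binary costs, Lin, Wu and Zhou (2026) proved that WEFX and fPO are compatible under arbitrary weights, and that under equal weights some lottery is ex-ante EF and ex-post EFX and fPO.
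We extend both theorems to \emph{two-tier} costs.
Here the agents agree on the costs of the chores that are free for nobody, and every other chore costs each agent either zero or at least the largest of these common costs.
The class contains all binary instances and all identical instances.
Our algorithms take $O(nm+m\log m)$ time for $n$ agents and $m$ chores.
If either defining condition is relaxed by an arbitrarily small factor, WEFX allocations can fail to exist.

We also obtain stronger guarantees for binary costs.
Under arbitrary weights, ex-post WEFX and fPO can be combined with ex-ante envy-freeness between agents of the same weight.
Under equal weights, ex-ante EF and ex-post EFX and fPO are achieved by a mechanism that is strategyproof in expectation and runs in $O(2^n nm)$ time.
In contrast, strategyproofness in expectation is incompatible with ex-post WEFX and PO whenever the ratio of the two largest weights is not an integer.
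\end{abstract}

\section{Introduction}
In the fair division of chores, a set $M$ of $m$ indivisible tasks must be shared among a set $N$ of $n$ agents, and each agent $i$ has a non-negative additive cost function $c_i$.
An allocation is envy-free (EF) if nobody would rather perform the tasks of someone else.
A single chore can make this impossible, so one usually asks for envy-freeness up to one item (EF1)~\cite{LMMS04} or up to any item (EFX)~\cite{CKM19}.
The latter demands that an agent's envy disappear whichever of her chores is removed, even one that costs her nothing.

He and Tao~\cite{HT26} showed that additive instances need not admit EFX allocations.
It is therefore important to identify the cost functions for which EFX is guaranteed, preferably together with Pareto optimality (PO) or fractional Pareto optimality (fPO).
Tao et al.~\cite{TWYZ25} obtained EFX and fPO for binary costs, where each $c_i(e)$ is $0$ or $1$.
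Our starting point is the recent work of Lin, Wu and Zhou~\cite{LWZ26b}, which strengthens this result in two directions.

\paragraph{Weighted Setting.}
When agents have different obligations, agent $i$ is given a weight $w_i>0$ and bundles are compared by their cost per unit of weight~\cite{CISZ21}.
Weighted EF1 allocations of chores always exist~\cite{SHY24,WZZ25}, whereas weighted EFX (WEFX) can fail with two agents~\cite{SHY24}.
The first theorem of~\cite{LWZ26b} computes WEFX and fPO allocations for binary costs by a local search with $O(n^4m^2)$ iterations.
The same paper gives counterexamples for bi-valued costs with values $\{1,4\}$ and for restricted additive costs with values $\{0,1,3\}$.
Its positive result relies on all non-zero costs being equal, and its counterexamples leave open whether this is necessary.

\begin{center}\begin{minipage}{0.95\linewidth}
\noindent\textbf{Question 1.}
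\textit{Do WEFX and fPO remain compatible when chores have different sizes, and at what point does existence break down?}
\end{minipage}\end{center}

\paragraph{Best-of-Both-Worlds.}
A best-of-both-worlds (BoBW) lottery is exactly fair in expectation and approximately fair in each outcome~\cite{AFSV24}.
The second theorem of~\cite{LWZ26b} gives, for binary costs and equal weights, a lottery that is ex-ante EF and fPO, and ex-post EFX and fPO.
Its authors ask for settings beyond binary costs in which ex-ante EF and ex-post EFX are compatible.
They do not consider incentives.
The randomized mechanism of Sun and Chen~\cite{SC24} is strategyproof in expectation, ex-ante EF and efficient, but its ex-post envy guarantee is only EF1.

\begin{center}\begin{minipage}{0.95\linewidth}
\noindent\textbf{Question 2.}
\textit{Can ex-ante EF, ex-post EFX and efficiency be achieved beyond binary costs? For binary costs, can they be achieved when agents may misreport?}
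\end{minipage}\end{center}

\subsection{Our Contribution}
Call a chore \emph{free} for an agent if it costs her zero.
An instance is \emph{two-tier} if the agents agree on the costs of the chores that are free for nobody, and every other chore costs each agent either zero or at least the largest of these common costs.
One may think of routine duties of various sizes, together with specialist tasks that are effortless for a qualified agent and heavy for everyone else.
The positive costs of a specialist task may differ from agent to agent.
Binary instances and identical instances are both two-tier.

\paragraph{WEFX and fPO Allocations.}
We group the chores that are free for someone into blocks, so that every block is free for some agent and no agent finds two blocks free.
We then assign the other chores greedily.
Throughout this process, each block stays with the least loaded agent for whom it is free.

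\begin{shaded}
\noindent\textbf{Result 1} (Theorem~\ref{thm:wefx} and Proposition~\ref{prop:tight})\textbf{.}
\emph{Every two-tier instance with arbitrary weights has a WEFX and fPO allocation, which can be computed in $O(nm+m\log m)$ time. If either two-tier condition is relaxed by an arbitrarily small factor, there are two-agent instances without a WEFX allocation.}
\end{shaded}

This contains the first theorem of~\cite{LWZ26b}, and it also improves the running time on binary instances.

\paragraph{Ex-Ante EF and Ex-Post EFX Lotteries.}
The same blocks yield an explicit lottery, in place of the linear program used in~\cite{LWZ26b}.
It provides a setting of the kind asked for there, and it retains efficiency.

\begin{shaded}
\noindent\textbf{Result 2} (Theorems~\ref{thm:bobw} and~\ref{thm:weighted-lottery})\textbf{.}
\emph{Every unweighted two-tier instance has a lottery that is ex-ante EF and ex-post EFX. Every weighted binary instance has a lottery that is ex-ante EF between agents of the same weight and ex-post WEFX. Both lotteries are ex-ante and ex-post fPO, and can be sampled in $O(nm+m\log m)$ time.}
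\end{shaded}

\paragraph{Strategyproof Lotteries.}
For binary costs, we remove the incentive to misreport by taking the blocks from a minimum set cover that is selected by random priority.

\begin{shaded}
\noindent\textbf{Result 3} (Theorems~\ref{thm:sp} and~\ref{thm:sp-impossible})\textbf{.}
\emph{For binary costs and equal weights, there is an $O(2^n nm)$-time mechanism that is strategyproof in expectation, ex-ante EF and fPO, and ex-post EFX and fPO. If the ratio of the two largest weights is not an integer, no mechanism for binary costs is strategyproof in expectation and ex-post WEFX and PO.}
\end{shaded}

The mechanism runs in polynomial time when $n=O(\log m)$. We do not obtain polynomial time in general.

\subsection{Related Work}

\paragraph{Binary Preferences.}
For binary goods, fairness, efficiency and truthfulness are compatible, also in the BoBW sense~\cite{HPPS20,BEF21}, and WEFX allocations exist~\cite{NT25}.
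Our use of a random priority order follows Babaioff et al.~\cite{BEF21}.
The mechanism of Sun and Chen~\cite{SC24} is group-strategyproof in expectation, runs in polynomial time and handles restricted additive chores.
Result~3 improves its ex-post envy guarantee on binary costs, but does not retain these three features.
Their mechanism also equalizes expected costs, which Hosseini et al.~\cite{HPXZ26} showed cannot be combined with ex-ante EF and ex-post EFX.

\paragraph{EFX Allocations for Chores.}
For equal weights, EFX allocations exist under identical orderings~\cite{ALM24} and under restricted additive costs, where $c_i(e)\in\{0,c(e)\}$~\cite{LWZ26a}.
In the latter class EFX and PO are incompatible, so we cannot hope to cover all of it.
We build on several ideas from this literature.
Assigning the largest remaining item to the least loaded agent is Graham's rule~\cite{Gra69}, and a weighted greedy rule for identical goods appears in~\cite{SHY24}.
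Passing a whole set of zero-cost chores to another agent for whom it is free is a step in~\cite{TWYZ25,LWZ26b}.
Partitioning the common chores first and attaching the free chores afterwards is the approach of~\cite{LWZ26a}.

\section{Preliminary}
There are $n\geq2$ agents with weights $w_i>0$ that sum to one.
The instance is \emph{unweighted} if all weights are equal.
All cost functions are additive and non-negative.
An allocation $\bX=(X_1,\dots,X_n)$ is an ordered partition of $M$.
The \emph{free set} of agent $i$ is $Z_i=\{e\in M:c_i(e)=0\}$, and we write
$$
M^0=\bigcup_{i\in N}Z_i,\qquad M^+=M\setminus M^0,\qquad \mu=|M^+|.
$$
Running times count arithmetic operations and uniform random choices at unit cost.

\begin{definition}[Two-Tier Instances]
An instance is two-tier if the following conditions hold.
\begin{itemize}
\item[(T1)] Every $e\in M^+$ has a common cost $c(e)$, that is, $c_i(e)=c(e)$ for all $i\in N$.
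\item[(T2)] For all $e\in M^0$ and $i\in N$, either $c_i(e)=0$ or $c_i(e)\geq L$. Here $L=\max_{e'\in M^+}c(e')$, and $L=0$ if $M^+=\emptyset$.
\end{itemize}
\end{definition}

A \emph{binary} instance, in which every $c_i(e)$ lies in $\{0,1\}$, satisfies both conditions.
As in~\cite{LWZ26b}, let $\hat c_i(X)=\max_{e\in X}c_i(X\setminus\{e\})$ and $\hat c_i(\emptyset)=0$.
If $X$ contains a chore that is free for $i$, then $\hat c_i(X)=c_i(X)$.

\begin{definition}[WEFX]
An allocation $\bX$ is WEFX if $\hat c_i(X_i)/w_i\leq c_i(X_j)/w_j$ for all $i,j\in N$.
In an unweighted instance, such an allocation is called EFX.
\end{definition}

\begin{definition}[PO and fPO]
An allocation is PO if no allocation lowers the cost of some agent without raising the cost of another.
A possibly fractional allocation is fPO if no fractional allocation does so, where costs are extended linearly.
\end{definition}

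\begin{definition}[Lotteries]
A lottery is a distribution over allocations.
It has a property ex-post if every allocation in its support has that property.
It is ex-ante EF if $\E[c_i(X_i)]\leq\E[c_i(X_j)]$ for all $i,j\in N$, and ex-ante fPO if the fractional allocation given by its marginals is fPO.
\end{definition}

All our efficiency guarantees follow from a standard observation.

\begin{lemma}\label{lem:fpo}
Suppose that (T1) holds. A lottery that always gives every chore of $M^0$ to an agent for whom it is free is ex-ante and ex-post fPO.
\end{lemma}
\begin{proof}
In every fractional allocation, the costs of the agents sum to at least $c(M^+)$.
Each outcome of the lottery attains this bound, and so does their average.
A Pareto improvement would have a smaller sum.
\end{proof}

\section{WEFX Allocations for Two-Tier Costs}
Section~\ref{sec:blocks} constructs the blocks, and Section~\ref{sec:greedy} uses them to compute a WEFX and fPO allocation.
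Section~\ref{sec:tight} shows that neither (T1) nor (T2) can be replaced by an approximate version.

\paragraph{High-Level Idea.}
An agent who holds a free chore must not envy anyone.
In exchange, (T2) makes her bundle look heavier by at least $L$ to every agent for whom that chore is not free.
She can therefore stay one chore behind those agents.
She cannot do so relative to the agents who find all her chores from $M^0$ free.
We arrange that such agents form disjoint groups, and let the free chores move within each group as the loads change.

\subsection{A Block Decomposition}\label{sec:blocks}

\begin{definition}[Block Decomposition]
A block decomposition is a partition of $M^0$ into non-empty blocks $P_1,\dots,P_d$ such that the groups $S_b=\{i\in N:P_b\subseteq Z_i\}$, for $b=1,\dots,d$, are non-empty and pairwise disjoint.
\end{definition}

In particular $d\leq n$, and some agents may belong to no group.

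\begin{lemma}\label{lem:blocks}
A block decomposition can be computed in $O(nm)$ time.
In a two-tier instance, it satisfies $c_i(P_b)\geq L$ whenever $i\notin S_b$.
\end{lemma}
\begin{proof}
Start with $R=M^0$.
While $R\neq\emptyset$, choose an agent $i$ who maximizes $|Z_i\cap R|$, make $Z_i\cap R$ the next block, and delete it from $R$.
This block is non-empty, and its group contains $i$.

Let $R$ be the remaining set when $P_b$ is chosen, and let $j\in S_b$.
Then $Z_j\cap R\supseteq P_b$, and maximality gives $Z_j\cap R=P_b$.
Hence no chore of a later block is free for $j$, so the groups are disjoint.

There are at most $\min\{n,m\}$ rounds, and the numbers $|Z_i\cap R|$ can be updated in $O(n)$ time per deleted chore.
Finally, if $i\notin S_b$, then some chore of $P_b$ is not free for $i$, and it costs her at least $L$ by (T2).
\end{proof}

\subsection{A Greedy Algorithm}\label{sec:greedy}
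The algorithm maintains a bundle $B_i\subseteq M^+$ for each agent $i$.
Her \emph{level} is $\ell_i=c(B_i)/w_i$.
The \emph{holder} of the group $S_b$ is its member of minimum level, with ties broken by index.
Define
$$
v_i=\begin{cases}\ell_i+L/w_i&\text{if $i$ is a holder,}\\ \ell_i&\text{otherwise,}\end{cases}
\qquad\text{and}\qquad \lambda=\min_{i\in N}v_i.
$$
All these quantities, including the holders, are recomputed whenever a bundle changes.

\paragraph{Algorithm Overview.}
Algorithm~\ref{alg:wefx} processes $M^+$ from the largest chore to the smallest.
Each step finds an agent $k$ who attains $\lambda$.
The chore goes to the holder of her group, or to $k$ herself if she has no group.
At the end, the holders receive the blocks.

\begin{algorithm}[!ht]
\caption{WEFX and fPO Allocation for Two-Tier Chores}\label{alg:wefx}
\KwIn{A weighted two-tier instance}
Compute blocks $P_1,\dots,P_d$ and groups $S_1,\dots,S_d$ by Lemma~\ref{lem:blocks}\;
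$B_i\gets\emptyset$ for all $i\in N$\;
\For{$e\in M^+$ in non-increasing order of $c(e)$}{
Choose an agent $k$ with $v_k=\lambda$\;
Let $a$ be the holder of the group of $k$, or $a=k$ if $k$ is in no group\;
$B_a\gets B_a\cup\{e\}$\;
}
For each $i\in N$, set $X_i\gets B_i\cup P_b$ if $i$ is the holder of $S_b$, and $X_i\gets B_i$ if $i$ is not a holder\;
\KwOut{The allocation $\bX$}
\end{algorithm}

An individual value $v_i$ may drop when $i$ ceases to be a holder.
The next lemma shows that their minimum does not.

\begin{lemma}\label{lem:invariant}
During Algorithm~\ref{alg:wefx}, the value $\lambda$ never decreases, and every holder has level at most $\lambda$.
\end{lemma}
\begin{proof}
Initially all levels are zero and $\lambda\geq0$.
Consider an iteration, and use primes for the values after it.
If $k$ is in no group, then $v_k$ increases, while the other agents and all holders are unaffected.
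So suppose that $k\in S_b$, and let $a$ and $a'$ be the holders of $S_b$ before and after the iteration.
Nothing changes outside $S_b$.

We first show that $\lambda'\geq\lambda$.
If $a'=a$, then $v_a$ increases and no other $v_i$ changes.
If $a'\neq a$, then $a'$ was not a holder and did not receive $e$.
Thus every $i\in S_b$ satisfies
$$
v'_i\geq\ell'_i\geq\ell'_{a'}=\ell_{a'}=v_{a'}\geq\lambda.
$$

Next we bound the new level of $k$.
\begin{itemize}
\item If $k=a$, then $\ell'_k=\ell_k+c(e)/w_k\leq\ell_k+L/w_k=v_k=\lambda$.
\item If $k\neq a$, then $\ell'_k=\ell_k=v_k=\lambda$.
\end{itemize}
In both cases $\ell'_{a'}\leq\ell'_k\leq\lambda\leq\lambda'$.
The other holders still have level at most $\lambda\leq\lambda'$ by induction.
\end{proof}

\begin{lemma}\label{lem:wefx}
The allocation returned by Algorithm~\ref{alg:wefx} is WEFX.
\end{lemma}
\begin{proof}
Fix an agent $i$ with $X_i\neq\emptyset$, and let $t=\hat c_i(X_i)/w_i$.
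We claim that at termination
\begin{equation}\label{eq:threshold}
t\leq\lambda,\qquad\text{and}\qquad t\leq\ell_j\ \text{ for every $j$ in the same group as $i$.}
\end{equation}

If $i$ is a holder at termination, then $t=\ell_i$.
The claim follows from Lemma~\ref{lem:invariant} and the definition of a holder.

Otherwise $X_i=B_i$.
The last chore that $i$ received is a cheapest chore in $B_i$, so $t$ is her level just before she received it.
At that moment she was either a holder, or an agent without a group whose level was $\lambda$.
Hence \eqref{eq:threshold} held at that moment.
It persists because neither $\lambda$ nor any level decreases.

Now let $j\neq i$.
If $i$ and $j$ are in the same group, then $c_i(X_j)/w_j\geq\ell_j\geq t$.
Otherwise, any block held by $j$ costs $i$ at least $L$ by Lemma~\ref{lem:blocks}, and hence $c_i(X_j)/w_j\geq v_j\geq\lambda\geq t$.
\end{proof}

Every block goes to a member of its group, so Lemma~\ref{lem:fpo} applies.
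Sorting takes $O(m\log m)$ time and each iteration takes $O(n)$ time.
This proves our first theorem.

\begin{theorem}\label{thm:wefx}
For every two-tier instance with arbitrary weights, Algorithm~\ref{alg:wefx} returns a WEFX and fPO allocation in $O(nm+m\log m)$ time.
\end{theorem}

\subsection{Non-existence of WEFX under Relaxed Conditions}\label{sec:tight}
Both conditions are tight, even without any efficiency requirement.
The instances below refine the four-chore restricted additive counterexample of~\cite{LWZ26b}.

\begin{proposition}\label{prop:tight}
For every $\eta>0$, there are weighted two-agent instances of each of the following kinds that have no WEFX allocation.
\begin{itemize}
\item[(A)] Condition (T1) holds, and every positive cost of a chore in $M^0$ is at least $(1-\eta)L$.
\item[(B)] We have $M^0=\emptyset$, and $c_1(e)\leq c_2(e)\leq(1+\eta)c_1(e)$ for every chore $e$.
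\end{itemize}
\end{proposition}

\begin{table}[!htbp]
\centering
\caption{Two instances without WEFX allocations, where $\gamma=w_2/w_1$}\label{tab:tight}
\begin{tabular}{llcccc}
\toprule
&&$e_1$&$e_2$&$e_3$&$e_4$\\
\midrule
(A) $\gamma=1+2\varepsilon$&Agent 1&$1$&$1$&$0$&$\varepsilon$\\
&Agent 2&$1$&$1$&$1-4\varepsilon$&$\varepsilon$\\
\midrule
(B) $\gamma=5/4$&Agent 1&$1$&$1$&$(1-\varepsilon)/4$&$(1-\varepsilon)/4$\\
&Agent 2&$1$&$1$&$(1+\varepsilon)/4$&$(1+\varepsilon)/4$\\
\bottomrule
\end{tabular}
\end{table}

\begin{proof}
For a sufficiently small $\varepsilon\in(0,1/6)$, the instances in Table~\ref{tab:tight} are of the stated kinds.
Both satisfy
$$
\gamma\cdot c_2(\{e_3,e_4\})<1
\qquad\text{and}\qquad
1+\max\{c_1(e_3),c_1(e_4)\}<\gamma<1+c_2(e_3).
$$
WEFX requires $\gamma\cdot\hat c_1(X_1)\leq c_1(X_2)$ and $\hat c_2(X_2)\leq\gamma\cdot c_2(X_1)$.
One of these fails in every allocation.
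\begin{itemize}
\item If $e_1,e_2\in X_1$, then $\gamma\cdot\hat c_1(X_1)>1>c_1(X_2)$.
\item If $e_1,e_2\in X_2$, then $\hat c_2(X_2)\geq1>\gamma\cdot c_2(X_1)$.
\item If $e_1$ and $e_2$ are separated and $|X_1|\geq2$, then $X_2$ contains at most one of $e_3,e_4$. Hence $\gamma\cdot\hat c_1(X_1)\geq\gamma>c_1(X_2)$.
\item If $e_1$ and $e_2$ are separated and $|X_1|=1$, then $\hat c_2(X_2)\geq1+c_2(e_3)>\gamma=\gamma\cdot c_2(X_1)$.\qedhere
\end{itemize}
\end{proof}

\section{BoBW Guarantees for Two-Tier Chores}
We now turn to lotteries.
As observed for two agents in~\cite{LWZ26b}, weighted envy between agents of different weights cannot always be removed ex-ante.
With $n$ chores of common cost one, WEFX forces one chore per agent, so an agent always has weighted envy towards anyone of larger weight.
We therefore seek ex-ante envy-freeness between agents of the same weight.
Section~\ref{sec:lottery} treats unweighted two-tier instances, and Section~\ref{sec:weighted-lottery} treats weighted binary instances.

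\subsection{A Lottery for Unweighted Agents}\label{sec:lottery}
Algorithm~\ref{alg:lottery} attaches the blocks to the lightest bundles of a greedy partition of $M^+$.
Only the assignment of the resulting bundles is random.

\begin{algorithm}[!ht]
\caption{Block Lottery}\label{alg:lottery}
\KwIn{An unweighted two-tier instance}
Compute blocks $P_1,\dots,P_d$ and groups $S_1,\dots,S_d$ by Lemma~\ref{lem:blocks}\;
Starting from $n$ empty bundles, add each chore of $M^+$, in non-increasing order of cost, to a currently cheapest bundle\;
Name these bundles so that $c(B_1)\leq\dots\leq c(B_n)$\;
For each $b\leq d$ independently, give $B_b\cup P_b$ to a uniformly random member of $S_b$, called its holder\;
Give $B_{d+1},\dots,B_n$ to the other agents by a uniformly random bijection\;
\KwOut{The resulting allocation $\bX$}
\end{algorithm}

\begin{theorem}\label{thm:bobw}
For every unweighted two-tier instance, Algorithm~\ref{alg:lottery} samples in $O(nm+m\log m)$ time from a lottery that is ex-ante EF and fPO, and ex-post EFX and fPO.
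\end{theorem}
\begin{proof}
The running time is as in Theorem~\ref{thm:wefx}, and efficiency follows from Lemma~\ref{lem:fpo}.
Each non-empty $B_k$ was a cheapest bundle just before it received its last chore, which is its smallest.
Hence, for all $i$ and $k$,
$$
\hat c_i(B_k)\leq c(B_1)\qquad\text{and}\qquad c(B_n)\leq c(B_1)+L.
$$
Together with Lemma~\ref{lem:blocks}, this gives
\begin{equation}\label{eq:heavy}
c_i(B_b\cup P_b)\geq c(B_n)\qquad\text{whenever }i\notin S_b.
\end{equation}

We first verify ex-post EFX.
If $i$ is not a holder, then $\hat c_i(X_i)\leq c(B_1)\leq c_i(X_j)$ for all $j$.
The holder of $S_b$ has cost $c(B_b)$.
She envies no other holder, by \eqref{eq:heavy} and the disjointness of the groups.
She envies no remaining agent, because $c(B_b)\leq c(B_k)$ for $k>d$.

For ex-ante EF, fix $i\neq j$.
If they are in the same group, then $X_i$ and $X_j$ have the same distribution.
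Otherwise, let $\beta$ be the average of $c(B_{d+1}),\dots,c(B_n)$, or $\beta=c(B_n)$ if $d=n$.
Then $c(B_b)\leq\beta\leq c(B_n)$ for every $b\leq d$.
Condition on the choice of holders.
The bundle of an agent who is not a holder has expected cost $\beta$ for everyone.
If $i$ is a holder, then $c_i(X_i)\leq\beta$.
If $j$ is a holder, then $c_i(X_j)\geq\beta$ by \eqref{eq:heavy}.
In all cases $\E[c_i(X_i)]\leq\beta\leq\E[c_i(X_j)]$.
\end{proof}

A lottery with the same guarantees can also be listed explicitly in polynomial time.
The probabilities with which the agents receive the $n$ bundles form a doubly stochastic matrix.
The Birkhoff--von Neumann theorem decomposes it into at most $n^2$ assignments that use only its positive entries.
Each of them is a possible output of Algorithm~\ref{alg:lottery}, and the marginals are unchanged.

The threshold in (T2) is tight here as well.
Take one chore of common cost $1+\varepsilon$ and two chores that cost the two agents $(0,1)$ and $(1,0)$.
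This instance has no EFX and PO allocation~\cite{TWYZ25,LWZ26a}.

\subsection{A Lottery for Weighted Agents with Binary Costs}\label{sec:weighted-lottery}
With binary costs, a block can take the place of any chore of $M^+$.
We may therefore fix the number of turns of each agent first, using the weighted picking sequence of~\cite{CISZ21}, and choose the holders afterwards.

\begin{theorem}\label{thm:weighted-lottery}
Every weighted binary instance has a lottery that is ex-ante fPO, ex-post WEFX and fPO, and satisfies $\E[c_i(X_i)]\leq\E[c_i(X_j)]$ whenever $w_i=w_j$.
It can be sampled in $O(nm)$ time.
\end{theorem}
\begin{proof}
Compute a block decomposition and let $T=\mu+d\leq m$.
If $T<n$, ignore the weights and run Algorithm~\ref{alg:lottery}, which needs no sorting here.
Then $B_1,\dots,B_d$ are empty and every other $B_k$ has at most one chore.
Thus $\hat c_i(X_i)=0$ for all $i$, which gives WEFX.
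The other properties follow from Theorem~\ref{thm:bobw}.

Suppose that $T\geq n$.
Draw a uniformly random order of the agents, and start with $k_i=0$ for all $i$.
In each of $T$ turns, increase $k_i$ by one for the agent who minimizes $k_i/w_i$, breaking ties by the order.
At the end, $k_i\geq1$ and $(k_i-1)/w_i\leq k_j/w_j$ for all $i,j$.
The holder of $S_b$ is the member whose last turn is latest.
A holder $i$ receives her block and $k_i-1$ chores of $M^+$, and any other agent $i$ receives $k_i$ chores of $M^+$.
This allocates exactly $T-d=\mu$ chores of $M^+$ in $O(nm)$ time, and Lemma~\ref{lem:fpo} gives efficiency.

Every agent has $\hat c_i(X_i)=k_i-1$.
If $j$ is the holder of the group of $i$, then
$$
\frac{c_i(X_j)}{w_j}=\frac{k_j-1}{w_j}\geq\frac{k_i-1}{w_i},
$$
because the minimum ratio does not decrease from turn to turn.
For every other $j$ we have $c_i(X_j)\geq k_j$.
Hence the allocation is WEFX.

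Now let $w_i=w_j$.
Exchanging $i$ and $j$ in the random order exchanges their turns and leaves all other turns unchanged.
If they are in the same group, this exchanges the values $c_i(X_i)$ and $c_i(X_j)$, whose expectations are therefore equal.
Otherwise, $\E[c_i(X_i)]\leq\E[k_i]=\E[k_j]\leq\E[c_i(X_j)]$.
\end{proof}

\section{Strategyproof Lotteries for Binary Chores}
In this section costs are binary and private, while weights are public.
A \emph{mechanism} maps the reported free sets $(Z_1,\dots,Z_n)$ to a lottery.
It is \emph{strategyproof in expectation} if, whatever the others report, no agent can lower her expected true cost by misreporting.
Fairness and efficiency are required at every reported profile.
Agents are unweighted until Section~\ref{sec:sp-impossible}.

\subsection{Minimum Covers and Fairness Guarantees}
In the proof of Theorem~\ref{thm:weighted-lottery}, each block saves its holder one chore and adds one to the total number of turns.
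An agent may thus gain by becoming a holder or by reducing the number of blocks.
We address the first incentive by a priority order, and the second by using as few blocks as possible.

A set $C\subseteq N$ is a \emph{cover} if $\bigcup_{i\in C}Z_i=M^0$.
From now on, $d$ denotes the minimum size of a cover, and $T=\mu+d$.
An order $\sigma$ of the agents \emph{prefers} a set $C$ to a different set $D$ if the earliest agent of their symmetric difference lies in $C$.
This is a strict total order on sets, and we let $C_\sigma$ be the most preferred minimum cover.

\begin{algorithm}[!ht]
\caption{Random Priority Cover Mechanism}\label{alg:sp}
\KwIn{Reported free sets $Z_1,\dots,Z_n$}
Draw a uniformly random order $\sigma$ and compute $C_\sigma$\;
Give each $e\in M^0$ to the earliest $i\in C_\sigma$ with $e\in Z_i$, and let $P_i$ be the set given to $i$\;
\eIf{$T\geq n$}{
Deal $T$ turns in round-robin order $\sigma$, and let $k_i$ be the number of turns of $i$\;
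$q_i\gets k_i-\ind{i\in C_\sigma}$ for all $i\in N$\;
}{
Set $q_i\gets1$ for a uniformly random set of $\mu$ agents outside $C_\sigma$, and $q_i\gets0$ for all others\;
}
Partition $M^+$ uniformly at random so that each agent $i$ receives $q_i$ of its chores\;
\KwOut{The resulting allocation $\bX$}
\end{algorithm}

By minimality, each member of $C_\sigma$ has a free chore that is free for no other member.
She receives it, so $P_i\neq\emptyset$ exactly when $i\in C_\sigma$.

Let $x_i=\Pr[i\in C_\sigma]$.
Since $T$ does not depend on $\sigma$, we have $\E[k_i]=T/n$ when $T\geq n$.
It follows that $\E[q_i]=F(\mu,d,x_i)$, where
$$
F(\mu,d,x)=\begin{cases}(\mu+d)/n-x&\text{if }\mu+d\geq n,\\ (1-x)\,\mu/(n-d)&\text{if }\mu+d<n.\end{cases}
$$

\begin{lemma}\label{lem:F}
For integers $\mu\geq0$ and $0\leq d\leq n$, and for $x\in[0,1]$, the following hold.
\begin{itemize}
\item[(a)] $F$ is affine in $x$ with slope in $[-1,0]$, and non-decreasing in $d$.
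\item[(b)] $F(\mu,d,1)=\max\{0,(\mu+d)/n-1\}$.
\item[(c)] $F(\mu,d,x)\geq(\mu+d+1-x)/n-1$.
\end{itemize}
\end{lemma}
\begin{proof}
The slope and (b) are immediate.
Both branches are non-decreasing in $d$, the first is at least $1-x$, and the second is at most $1-x$.
This proves (a).
For (c), the first branch equals $(\mu+d)/n+(1-x)-1$.
In the second branch $\mu+d\leq n-1$, so the claimed lower bound is at most zero.
\end{proof}

\begin{lemma}\label{lem:swap}
Let $i\neq j$, and suppose that $j\in C_\sigma$ and $P_j\subseteq Z_i$.
Then $j$ precedes $i$ in $\sigma$.
Moreover, $i\in C_\tau$, where $\tau$ is obtained from $\sigma$ by exchanging $i$ and $j$.
\end{lemma}
\begin{proof}
The set $D=(C_\sigma\setminus\{j\})\cup\{i\}$ is a cover.
Hence $i\notin C_\sigma$, and $D$ is a minimum cover.
Since $\sigma$ prefers $C_\sigma$ to $D$, agent $j$ precedes $i$.

Suppose that $i\notin C_\tau$.
Then $\tau$ prefers $C_\tau$ to $D$, so the $\tau$-earliest agent $k$ on which these sets differ lies in $C_\tau$.
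They also differ on $i$, so $k$ precedes $i$ in $\tau$.
The agents preceding $i$ in $\tau$ form a common prefix of $\sigma$ and $\tau$, and on this prefix $D$ agrees with $C_\sigma$.
Therefore $k$ is also the $\sigma$-earliest agent on which $C_\tau$ and $C_\sigma$ differ.
Thus $\sigma$ prefers $C_\tau$ to $C_\sigma$, a contradiction.
\end{proof}

The proof of ex-ante EF below is an exchange argument, similar in spirit to the injection between matchings in~\cite{LWZ26b}.

\begin{lemma}\label{lem:sp-fair}
Algorithm~\ref{alg:sp} is ex-post EFX and ex-ante EF.
\end{lemma}
\begin{proof}
Fix $i\neq j$, and let $\mathcal A$ be the event that $j\in C_\sigma$ and $P_j\subseteq Z_i$.
Exchanging $i$ and $j$ is a bijection on orders, so Lemma~\ref{lem:swap} gives $\Pr[\mathcal A]\leq x_i$.

Suppose that $T\geq n$.
Then $\hat c_i(X_i)=k_i-1$ and $c_i(X_j)\geq k_j-\ind{\mathcal A}$.
We always have $k_j\geq k_i-1$.
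On $\mathcal A$, agent $j$ precedes $i$, so $k_j\geq k_i$.
This proves EFX.
Taking expectations gives
$$
\E[c_i(X_j)]\geq T/n-\Pr[\mathcal A]\geq T/n-x_i=\E[c_i(X_i)].
$$

Suppose that $T<n$.
Then $\hat c_i(X_i)=0$, which proves EFX.
Let $\beta=\mu/(n-d)<1$, and condition on an order outside $\mathcal A$.
If $j\in C_\sigma$, then $c_i(X_j)\geq1$, and otherwise $c_i(X_j)$ has expectation $\beta$.
Hence
$$
\E[c_i(X_j)]\geq(1-\Pr[\mathcal A])\,\beta\geq(1-x_i)\,\beta=\E[c_i(X_i)],
$$
as required.
\end{proof}

\subsection{Strategyproofness}
A misreport may both hide free chores and declare costly chores free.
The key inequality below charges a reduction in the size of the cover to costly chores that the agent actually receives.

\begin{lemma}\label{lem:sp}
Algorithm~\ref{alg:sp} is strategyproof in expectation.
\end{lemma}
\begin{proof}
Fix an agent $i$ with true free set $Z_i$, and fix the reports of the others.
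Unprimed symbols refer to her truthful report, and primed symbols to a report $Z'_i$.
A \emph{true cover} is a cover for the truthful profile.
Write $x=x_i$ and $x'=x'_i$, and let
$$
a=|M^+\cap Z'_i|\qquad\text{and}\qquad f(\sigma)=|P'_i\setminus Z_i|.
$$
Nobody else reports the chores of $M^+\cap Z'_i$ as free, so they always belong to $P'_i$.
Hence $f(\sigma)\geq a$.

Among the $\mu'$ chores that nobody reports as free under the misreport, exactly $\mu-a$ are costly for $i$.
Let $\theta=(\mu-a)/\mu'$, with $\theta=1$ if $\mu'=0$.
In either case $\theta\in[0,1]$ and $\theta\mu'=\mu-a$.
These chores are dealt uniformly at random, so her expected true costs under the two reports are
$$
K=F(\mu,d,x)\qquad\text{and}\qquad K'=\E[f]+\theta\cdot F(\mu',d',x').
$$
We must show that $K'\geq K$.

For each order $\sigma$ we construct a true cover $D_\sigma$ that contains $i$.
Start with $C'_\sigma\cup\{i\}$.
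A chore of $M^0\setminus Z_i$ is reported free by another agent, so it lies in $P'_j$ for some $j\in C'_\sigma$.
It is already covered unless $j=i$, and exactly $f(\sigma)-a$ such chores lie in $P'_i$.
For each of them, add one agent for whom it is free.
This gives
\begin{equation}\label{eq:cover}
d\leq|D_\sigma|\leq d'+\ind{i\notin C'_\sigma}+f(\sigma)-a.
\end{equation}

\paragraph{Case 1: some chore of $Z_i$ is free for no other agent.}
Then $x=1$.
Since $K'\geq0$, by Lemma~\ref{lem:F}(b) it suffices to prove $K'\geq(\mu+d)/n-1$.
Let $\varphi=\E[f]-a\geq0$.
Taking expectations in \eqref{eq:cover} gives $d'+1-x'\geq d-\varphi$.
Lemma~\ref{lem:F}(c) then yields
$$
F(\mu',d',x')\geq\frac{\mu'}{n}-\frac{n-d+\varphi}{n}.
$$
Using $\theta\mu'=\mu-a$, $0\leq\theta\leq1$ and $n-d+\varphi\geq0$, we obtain
$$
K'\geq a+\varphi+\frac{\mu-a}{n}-\frac{n-d+\varphi}{n}
=\frac{\mu+d}{n}-1+(a+\varphi)\Bigl(1-\frac1n\Bigr)\geq\frac{\mu+d}{n}-1.
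$$

In the two remaining cases, every chore of $Z_i$ is free for another agent.
Then $\mu'=\mu-a$ and $\theta=1$.

\paragraph{Case 2: Case 1 does not apply, and $f(\sigma)\geq1$ for every $\sigma$.}
Then $i\in C'_\sigma$ for every $\sigma$.
Let $f_0=\min_\sigma f(\sigma)\geq1$.
By Lemma~\ref{lem:F}(b),
$$
K'\geq f_0+\max\{0,T'/n-1\}.
$$
If $T<n$, then $K\leq1\leq K'$.
So let $T\geq n$, in which case $K=T/n-x$.
Applying \eqref{eq:cover} to an order $\sigma$ that attains $f_0$ gives $T\leq T'+f_0$.
If equality holds, then $D_\sigma$ is a minimum true cover containing $i$.
In that event the truthful agent $i$ is selected whenever she comes first, so $x\geq1/n$.
If equality fails, then $T\leq T'+f_0-1$.
Either way,
$$
K\leq\frac{T'+f_0-1}{n}\leq\frac{T'}{n}+f_0-1\leq K'.
$$

\paragraph{Case 3: Case 1 does not apply, and $f(\sigma)=0$ for some $\sigma$.}
Then $a=0$, so the two profiles have the same set $M^0$ and $\mu'=\mu$.
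Whenever $f(\sigma)=0$, the set $C'_\sigma$ is a true cover.
In particular $d\leq d'$.

Let $G$ be the set of orders with $i\in C'_\sigma$ and $f(\sigma)=0$.
We claim that $i\in C_\sigma$ for every $\sigma\in G$.
If not, then $C_\sigma$ is also a cover under the misreport, so $d'=d$.
Thus $C_\sigma$ and $C'_\sigma$ are minimum covers for both profiles.
They are distinct, and $\sigma$ must prefer each to the other, which is impossible.

Hence $g=\Pr[\sigma\in G]$ is at most $x$.
Moreover, $f(\sigma)\geq1$ whenever $i\in C'_\sigma$ and $\sigma\notin G$, so $\E[f]\geq x'-g\geq0$.
By Lemma~\ref{lem:F}(a),
$$
K'\geq x'-g+F(\mu,d',x')\geq F(\mu,d',g)\geq F(\mu,d,x)=K.
$$
This completes the proof.
\end{proof}

The cover $C_\sigma$ can be found by checking all $2^n$ sets of agents, each in $O(nm)$ time.
Lemmas~\ref{lem:fpo}, \ref{lem:sp-fair} and~\ref{lem:sp} now give the following theorem.

\begin{theorem}\label{thm:sp}
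For binary costs and unweighted agents, Algorithm~\ref{alg:sp} is strategyproof in expectation, ex-ante EF and fPO, and ex-post EFX and fPO.
It runs in $O(2^n nm)$ time.
\end{theorem}

\subsection{Impossibility for Weighted Agents}\label{sec:sp-impossible}
For almost all weight vectors, even the ex-post guarantees conflict with strategyproofness.

\begin{theorem}\label{thm:sp-impossible}
Let $w_1\geq w_2\geq\dots\geq w_n$, suppose that $w_1/w_2$ is not an integer, and let $k=\lfloor w_1/w_2\rfloor$.
For binary costs and $m=k+n+1$ chores, no mechanism is strategyproof in expectation and ex-post WEFX and PO.
\end{theorem}
\begin{proof}
Suppose that such a mechanism exists.
We have $k\geq1$ and $k/w_1<1/w_2<(k+1)/w_1$.
Fix any set $Z$ of two chores.
For $S\subseteq N$ with $1\in S$, let $I_S$ be the profile in which the agents of $S$ have free set $Z$ and the others have no free chores.
Then $\mu=k+n-1$, and PO forces $Z$ to be allocated within $S$.
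Write $q_i=|X_i\cap M^+|$.

We claim that in every outcome at $I_S$, agent $1$ receives $Z$, $q_1=k$, and $q_i=1$ for all $i\neq1$.
We use downward induction on $|S|$.

First let $i\notin S$; this step is vacuous when $S=N$.
If $q_i=0$, her bundle is empty, and WEFX forces $q_j\leq1$ for all other agents.
This contradicts $\mu\geq n$, so $q_i\geq1$ in every outcome.
By induction, reporting $Z$ would give her exactly one chore.
Strategyproofness therefore forces $q_i=1$ in every outcome.

The agents of $S$ thus share $k+|S|-1\geq|S|$ chores of $M^+$, and $c_i(X_j)=q_j$ for all $i,j\in S$.
If one of them had $q_j=0$, WEFX would allow the others at most one such chore each, which is too few.
Hence $q_j\geq1$ for all $j\in S$, and consequently $q_1\leq k$.
For $i\in S\setminus\{1\}$, WEFX now gives
$$
\frac{\hat c_i(X_i)}{w_i}\leq\frac{k}{w_1}<\frac{1}{w_i},
$$
so $\hat c_i(X_i)=0$.
Her bundle is therefore a single chore of $M^+$, which proves the claim.

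In particular, if the others report no free chores and agent $1$ truthfully reports any two free chores, her cost is $k$.
Suppose instead that she reports a single chore $z$ as free.
By PO she receives $z$.
If she also received at least $k+1$ of the other $k+n$ chores, WEFX would require $q_j\geq(k+1)w_j/w_1$ for all $j\neq1$.
This means at least two chores for agent $2$ and at least one for every other agent, for a total of at least $k+n+1$.
So she always receives at most $k$ of these chores.

Let $z'\neq z$ be a chore that she is most likely to receive under this report.
If her true free set is $\{z,z'\}$, then reporting $\{z\}$ costs her at most $k\,(1-1/(k+n))<k$ in expectation.
This contradicts strategyproofness.
\end{proof}

\section{Conclusion and Open Problems}
We extended the WEFX and BoBW guarantees for binary additive chores to two-tier costs, preserving fPO, and showed that WEFX can fail under arbitrarily small relaxations of the two-tier conditions.
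For binary costs and equal weights, we also made the BoBW guarantee strategyproof in expectation.
Three questions remain.
First, Algorithm~\ref{alg:sp} solves a minimum set cover problem, and we do not know whether its guarantees can be achieved in polynomial time.
Second, we do not know whether Theorem~\ref{thm:weighted-lottery} extends to all weighted two-tier instances.
Third, we leave open whether ex-ante EF and ex-post EFX, without efficiency, are compatible for all unweighted restricted additive instances.

\section*{Declaration of the Use of AI Tools}
The proofs and the text of this paper were produced by an AI system.

\end{document}
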